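# Tightness of the ELBO and a phase transition for rank selection in probabilistic PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Evidence Lower Bound (ELBO) is routinely used in place of the log marginal likelihood to choose a model. For posteriors on $\mathbb R^D$ that have a bounded log-density Hessian and satisfy a moment condition, we characterize when the two agree up to $o(D)$. For Gaussian variational families, this happens if and only if the score is nearly affine on a set of posterior mass $e^{-o(D)}$. For the mean-field family, "affine" becomes "separable". No log-concavity is needed. We then study the Gaussian ELBO for probabilistic PCA with known noise and dimension $d$ proportional to the sample size. For bounded sample covariance, the ELBO is tight to leading order if and only if the rank is $o(d)$. Finally, when the true rank is $o(d)$ and the prior scale matches the signal, we determine which rank the untempered ELBO selects. Above the spectral detection threshold, the ratio of selected to true rank tends to one. Below it, when the true rank diverges, the ratio tends to an explicit constant smaller than one. For loadings drawn from the prior, the exact marginal likelihood has bounded error in probability in both regimes.

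## 1. Introduction

Variational inference returns an approximate posterior together with a number, the ELBO, which is commonly maximized over competing models (Blei et al., 2017). Chérief-Abdellatif (2019) proved that a tempered and penalized version of this rule estimates the *distribution* of the data at the rate of the best model. That paper leaves open whether the rule recovers the *true model*. On the basis of experiments by Bishop (1999), it suggests that recovery may hold for probabilistic principal component analysis (PCA).

Recovery has since been proved for regular parametric models (Zhang and Yang, 2024) and for certain mixtures (Wang and Yang, 2024). In the other direction, Harvey et al. (2026) show that restricted variational covariances can distort hyperparameter selection in linear regression. For PCA, Nakajima et al. (2012) give a sufficient condition for rank recovery by a different approximation, which separates loadings from latent factors. Drton et al. (2026) obtain the fixed-dimensional expansion of the marginal likelihood, and high-dimensional consistency of the singular BIC for diverging signals.

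The underlying difficulty is the gap between the ELBO and the log evidence. This gap is known to be small when the posterior is close to Gaussian (Katsevich and Rigollet, 2023). The mean-field gap is sublinear in the dimension under low gradient complexity (Chatterjee and Dembo, 2016; Eldan, 2018; Austin, 2019), or under strong log-concavity with weak interactions (Lacker et al., 2022). These are sufficient conditions. Zhong et al. (2025) obtain matching lower bounds for two discrete latent variable models.

We first give a condition that is both necessary and sufficient for smooth posteriors. We use it to show that the gap in high-dimensional probabilistic PCA is negligible, compared with the number of parameters, exactly at sublinear rank.

We then answer the recovery question in this model. Suppose that $d/n\to\gamma$, that the true rank $K_0$ diverges with $K_0=o(d)$, and that true and prior components both have signal-to-noise ratio $h$. Put $\omega=h^2/\gamma$. The maximizer $\hat K$ of the untempered Gaussian ELBO satisfies, in probability,
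$$
\frac{\hat K}{K_0}\longrightarrow
\begin{cases}
1&\text{if }\omega>1,\\[4pt]
\dfrac{(1+h)^2}{(1+h)^2+h^2}\cdot\dfrac{1-\omega}{\omega}\log\dfrac1{1-\omega}\ <1&\text{if }\omega<1.
\end{cases}
$$
The transition is at the spectral threshold of Baik et al. (2005). The failure below it occurs with a correct model, a correct prior, unrestricted Gaussian covariances and global optimization.

Section 2 fixes notation. Section 3 states the characterization, and Section 4 treats probabilistic PCA. The appendices contain the proofs.

## 2. Framework

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the trace norm. Positive constants $c,C$ may change from line to line.

Model $K$ has a prior $\Pi_K$, a log-likelihood $\ell$ and a variational family $\mathcal F_K$. For $\alpha\in(0,1]$, set
$$
Z_K=\int e^{\alpha\ell}\,d\Pi_K,\qquad 
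\mathrm{ELBO}(K)=\sup_{\rho\in\mathcal F_K}\big\{\alpha\,\mathbb E_\rho\ell-\mathrm{KL}(\rho,\Pi_K)\big\}.
$$
With $\nu=e^{\alpha\ell}\Pi_K/Z_K$ the tempered posterior, the gap is
$$
\mathrm{Gap}(K)=\log Z_K-\mathrm{ELBO}(K)=\inf_{\rho\in\mathcal F_K}\mathrm{KL}(\rho,\nu).
$$
Let $\hat K$ be any maximizer of $\mathrm{ELBO}(K)$, and $\tilde K$ any maximizer of $Z_K$. We use repeatedly the Donsker–Varadhan inequality
$$
\mathbb E_\rho f\le \mathrm{KL}(\rho,P)+\log\mathbb E_Pe^f. \tag{DV}
$$

## 3. Tightness of the ELBO criterion

In this section we fix one model, with posterior $\nu\propto e^{-U}$ on $\mathbb R^D$.

**Assumption.** *The function $U$ is $C^2$, and there are $L,R>0$ and $\theta_0\in\mathbb R^D$ such that*
$$
\sup_\theta\|\nabla^2U(\theta)\|\le L,\qquad \mathbb E_\nu\, e^{|\theta-\theta_0|^2/R}\le e^D. \tag{3.1}
$$

We consider two kinds of families, each with a class $\mathcal Q$ of potentials.

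* **(G)** The coordinates are partitioned into blocks, and $\mathcal F$ is the set of Gaussian laws with independent blocks. The class $\mathcal Q$ consists of the sums of polynomials of degree at most two in the individual blocks, with $\|\nabla^2Q\|\le L$. A single block gives all Gaussian laws.
* **(MF)** $\mathcal F$ is the set of all laws with independent coordinates. The class $\mathcal Q$ consists of the $C^2$ functions $\sum_iq_i(\theta_i)$ with $|q_i''|\le L$.

Define the *score defect*
$$
\Delta=\inf_{Q\in\mathcal Q}\Big\{-\log\mathbb E_\nu\exp\big(-|\nabla U-\nabla Q|^2/L\big)\Big\}.
$$

**Theorem 1.** *Assume (3.1), and put $g=\mathrm{Gap}/D$ and $\delta=\Delta/D$. In both cases,*
$$\delta\le9(g+\sqrt g).$$
*Conversely, for a constant $C$ depending only on an upper bound for $LR$,*
$$
g\le C(\delta+\delta^{1/3})\ \text{ in case (G)},\qquad 
g\le C\,\frac{\log\log(1/\delta)}{\log(1/\delta)}\ \text{ in case (MF), if }\delta\le1/C,
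$$
*where the last bound is read as zero at $\delta=0$. Consequently, if $D\to\infty$ and $LR$ stays bounded, then $\mathrm{Gap}=o(D)$ if and only if there are $\varepsilon_D\to0$ and $Q_D\in\mathcal Q$ such that*
$$
\nu\big(|\nabla U-\nabla Q_D|^2\le\varepsilon_DLD\big)\ge e^{-\varepsilon_DD}. \tag{3.2}
$$

**Remark 1.** The set in (3.2) may be disconnected and have vanishing mass. Neither $U$ nor $Q_D$ has to be convex, and $e^{-Q_D}$ need not be integrable. The condition can thus be checked without constructing any variational distribution.

**Remark 2.** By the pigeonhole principle, (3.2) holds if $e^{o(D)}$ members of $\mathcal Q$ suffice to approximate the score on half of the posterior mass. For a smooth product prior, taking these members to be the prior potential plus linear functions gives a covering condition of the Chatterjee–Dembo type. Here the quadratic part may vary as well, which is what PCA requires. Unlike that literature, Theorem 1 does not cover discrete parameters.

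## 4. Application to probabilistic PCA

We use the model of Chérief-Abdellatif (2019), with the known noise variance normalized to one. Given $W\in\mathbb R^{d\times K}$, the observations $X_1,\dots,X_n$ are i.i.d. $\mathcal N(0,I+WW^T)$. All ranks $1\le K\le d$ compete. Throughout,
$$d/n\to\gamma\in(0,\infty).$$
Under $\Pi_K$, the entries of $W$ are i.i.d. $\mathcal N(0,h/d)$ for a fixed $h>0$, so each column has squared length about $h$.

Let $S=n^{-1}\sum_iX_iX_i^T$, $A=W^TW$ and $B=W^TSW$. The log-likelihood ratio with respect to pure noise is
$$
\ell(W)=\frac n2\Phi(A,B),\qquad \Phi(A,B)=\operatorname{tr}\big[B(I+A)^{-1}\big]-\log\det(I+A).
$$
The results below hold for each of two choices of $\mathcal F_K$: Gaussian laws with independent columns, as in the source paper, or all Gaussian laws on $\mathbb R^{d\times K}$.

The first result makes no assumption on how the data were generated.

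**Theorem 2.** *Fix $\alpha\in(0,1]$ and $M,\varepsilon>0$. There are $C$, independent of $\varepsilon$, and $c_\varepsilon>0$ such that, for all large $n$ and all data with $\|S\|\le M$,*
$$
\frac{\mathrm{Gap}(K)}{dK}\le C\Big(\frac Kd\log\frac{ed}K\Big)^{1/3}\quad(1\le K\le d),\qquad
\frac{\mathrm{Gap}(K)}{dK}\ge c_\varepsilon\quad(\varepsilon d\le K\le d).
$$
*In particular, $\mathrm{Gap}(K)=o(dK)$ if and only if $K=o(d)$.*

We now turn to selection. Put $\omega=h^2/\gamma$ and, for $\omega<1$,
$$
\kappa_1=\frac12\log\frac1{1-\omega},\qquad
\kappa_2=\frac{\omega}{4(1-\omega)}\Big(1+\frac{h^2}{(1+h)^2}\Big).
$$

**Theorem 3.** *Let $\alpha=1$ and $1\le K_0=o(d)$. Generate the data from a matrix $W_0$ drawn from $\Pi_{K_0}$.*

1. *For every $h>0$, the marginal likelihood satisfies $\tilde K-K_0=O_P(1)$.*
2. *If $\omega>1$, then $\hat K/K_0\to1$ in probability. For bounded $K_0$, this means $\mathbb P(\hat K=K_0)\to1$.*
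3. *If $\omega<1$ and $K_0\to\infty$, then $\hat K/K_0\to\kappa_1/(2\kappa_2)\in(0,1)$ in probability.*

*Parts 2 and 3 also hold for deterministic $W_0$ with $\|W_0^TW_0-hI\|\to0$. They remain true if a penalty between $0$ and $CK$ is subtracted from $\mathrm{ELBO}(K)$.*

Part 1 is elementary. That linear spectral statistics carry information on weak spikes is known (Onatski et al., 2013; Jung et al., 2020). We include it to show that the failure in part 3 is due to the variational approximation.

The selected fraction is not monotone in the signal strength. For $\gamma=1$, it is about $0.78$ at $h=0.5$ and about $0.32$ at $h=0.9$. It tends to zero as $h\uparrow1$, and equals one for $h>1$.

Below the threshold, the comparison between ranks takes place at scale $K^2$, which is finer than the scale $dK$ of Theorem 2. Part 3 rests on the following expansion of the globally maximized ELBO.

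**Proposition 4.** *Let $\alpha=1$, $\omega<1$, $K_0\to\infty$ and $K_0=o(d)$. Suppose that $\|W_0^TW_0-hI\|\to0$ in probability. For every sequence $K_+=o(d)$, uniformly over $1\le K\le K_+$,*
$$
\mathrm{ELBO}(K)=\kappa_1KK_0-\kappa_2K^2+o_P(KK_0+K^2).
$$
*This value is attained, up to the remainder, by independent columns with law $\mathcal N\big(0,\frac{1+h}n(zI-S)^{-1}\big)$, where $z=(1+h)\big(1+\frac d{nh}\big)$.*

The negative term comes from the fluctuations of the $K^2$ inner products between columns. The proof shows that no Gaussian law reduces this cost at order $K^2$, even when its columns are correlated.

## Discussion

Theorem 1 characterizes leading-order accuracy of the ELBO for smooth posteriors. Theorem 3 shows what that accuracy implies for selection in PCA. Above the threshold, ranks are separated at leading order and the ELBO is consistent in ratio. Below it, they are separated only at second order, where the ELBO discards a fixed fraction of the components.

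The selection results assume known noise, $\alpha=1$, and components of asymptotically equal strength matching the prior scale. We have not treated the critical case $\omega=1$, or selection when the true rank is proportional to $d$. We do not claim that the moduli in Theorem 1 are optimal.

## Appendix A. Proof of Theorem 1

Rescale so that $L=1$, which replaces $R$ by $LR$. Let $\mathcal W$ be the quadratic Wasserstein distance, and put $J(m,p)=\mathbb E_m|\nabla\log(m/p)|^2$. Say that $p$ satisfies LSI$(c)$ if $\mathrm{KL}(m,p)\le\frac c2J(m,p)$ for all $m$. We use the following standard facts (Bakry et al., 2014).

* A $t$-strongly log-concave law on a convex set satisfies LSI$(1/t)$.
* Perturbing the potential by a function of oscillation $b$ multiplies the constant by at most $e^b$.
* LSI$(c)$ is preserved by products, and it implies $\mathcal W^2(m,p)\le2c\,\mathrm{KL}(m,p)\le c^2J(m,p)$.

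For $Q\in\mathcal Q$ write $F=\nabla U-\nabla Q$. The matrix $\nabla F$ is symmetric, with norm at most $2$.

**A small gap implies a small defect.** A minimizer $\rho$ of $\mathrm{KL}(\cdot,\nu)$ over $\mathcal F$ exists, because the sublevel sets are weakly compact and $\mathcal F$ is weakly closed. It has second moments by (DV).

The first-order conditions give $\rho\propto e^{-Q}$. In case (G), $\nabla^2Q$ is the block-diagonal part of $\mathbb E_\rho\nabla^2U$. In case (MF), $q_i(\theta_i)=\mathbb E_\rho[U\mid\theta_i]$. In both cases $Q\in\mathcal Q$.

Put $J=\mathbb E_\rho|F|^2$. For $0<t\le1/4$, push $\rho$ forward by the diffeomorphism $\theta\mapsto\theta-tF(\theta)$. The divergence to $\nu$ changes by
$$
\begin{aligned}
&\mathbb E_\rho\big[U(\theta-tF)-U(\theta)-\log\det(I-t\nabla F)\big]\\
&\qquad\le-t\,\mathbb E_\rho\langle\nabla U,F\rangle+\tfrac12t^2J+t\,\mathbb E_\rho\operatorname{div}F+4t^2D
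\ \le\ -\tfrac12tJ+4t^2D.
\end{aligned}
$$
The last step uses $\mathbb E_\rho\operatorname{div}F=\mathbb E_\rho\langle\nabla Q,F\rangle$. The new divergence is nonnegative, so $J/D\le2g/t+8t$. Optimizing over $t$ gives
$$
\mathbb E_\rho|F|^2\le8(g+\sqrt g)D. \tag{A.1}
$$
By (DV), $\Delta\le gD+J$, which proves the first assertion.

**A small defect implies a small gap.** Fix $Q\in\mathcal Q$, and now write $\delta D=-\log\mathbb E_\nu e^{-|F|^2}$. It suffices to prove the bounds for this $\delta$ and then take the infimum over $Q$.

Let $\mu\propto e^{-|F|^2}\nu$. Then $\nabla\log\mu+\nabla Q=-F-2(\nabla F)F$. Together with (DV), this gives
$$
\begin{gathered}
\mathrm{KL}(\mu,\nu)+\mathbb E_\mu|F|^2=\delta D,\qquad
\mathbb E_\mu|\nabla\log\mu+\nabla Q|^2\le25\delta D,\\
\mathbb E_\mu|\theta-\theta_0|^2\le R(1+\delta)D.
\end{gathered}\tag{A.2}
$$

For a law $m$ with $\mathrm{KL}(m,\nu)<\infty$, let $\bar m\in\mathcal F$ have the same block means and covariances in case (G), and the same marginals in case (MF). Passing from $m$ to $\bar m$ preserves the mean of $Q$ and does not decrease entropy. Taylor's formula along an optimal coupling therefore gives
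$$
\mathrm{KL}(\bar m,\nu)-\mathrm{KL}(m,\nu)\le(\mathbb E_{\bar m}-\mathbb E_m)(U-Q)
\le(\mathbb E_m|F|^2)^{1/2}\,\mathcal W(m,\bar m)+\mathcal W^2(m,\bar m).
$$

For every $p\in\mathcal F$ we have $\mathcal W(\bar m,p)\le\mathcal W(m,p)$. To see this, sum over blocks. In case (G), also use that the distance between two laws is at least the distance between the Gaussians with the same means and covariances (Gelbrich, 1990). Hence $\mathcal W(m,\bar m)\le2\mathcal W(m,p)$, and
$$
\mathrm{Gap}\le\mathrm{KL}(m,\nu)+\mathbb E_m|F|^2+5\mathcal W^2(m,p).
$$

Apply this to the conditional law $\mu_Y$ of $\theta\sim\mu$ given an auxiliary variable $Y$, and average. If $p_Y\in\mathcal F$ satisfies LSI$(c)$, then
$$
\mathrm{Gap}\le\delta D+\mathrm{Inf}(\theta;Y)+5c^2\,\mathbb EJ(\mu_Y,p_Y), \tag{A.3}
$$
where $\mathrm{Inf}$ denotes mutual information.

*Case (G).* Take $Y=\theta+t^{-1/2}\xi$ with $\xi$ standard Gaussian. This is the decomposition used in stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). It satisfies
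$$\mathrm{Inf}(\theta;Y)\le\tfrac12\log\det(I+t\operatorname{Cov}\mu)\le \tfrac12tR(1+\delta)D.$$

For every blockwise affine vector field $v$, integration by parts and moment matching give
$$
\mathbb E_\mu\langle\nabla\log\mu,v\rangle=-\operatorname{div}v=\mathbb E_\mu\langle\nabla\log\bar\mu,v\rangle.
$$
So $\nabla\log\bar\mu$ is the $L^2(\mu)$ projection of $\nabla\log\mu$ onto these fields. By (A.2), $J(\mu,\bar\mu)\le25\delta D$.

Choose $p_Y\propto\bar\mu\,e^{-t|\theta-Y|^2/2}$. It belongs to $\mathcal F$, satisfies LSI$(1/t)$, and has $\mathbb EJ(\mu_Y,p_Y)=J(\mu,\bar\mu)$. Thus
$$g\le\delta+\tfrac12tR(1+\delta)+125\delta/t^2.$$
Take $t=\min(1,\delta^{1/3})$.

*Case (MF).* Let $r\ge2$, and let $Y_i$ be the integer nearest to $(\theta_i-\theta_{0,i})/r$. Then $|Y_i|\le4(\theta_i-\theta_{0,i})^2/r^2$. Bound the entropy of $Y$ by its cross-entropy with the product law proportional to $\prod_ir^{-2|y_i|}$. For $\delta\le1$ this gives $\mathrm{Inf}(\theta;Y)\le CDr^{-2}\log r$.

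Let $p_Y\propto e^{-Q}$ on the cube determined by $Y$. On an interval of length $r$ and center $x_0$, the function $q_i(x)+(x-x_0)^2$ is $1$-strongly convex. Hence $p_Y$ satisfies LSI$(e^{r^2/4})$. Restriction to a cube leaves the score unchanged in its interior, so $\mathbb EJ(\mu_Y,p_Y)\le25\delta D$. Thus
$$g\le\delta+Cr^{-2}\log r+125e^{r^2/2}\delta.$$
Take $r^2=\log(1/\delta)$.

Finally, for every $u>0$,
$$e^{-u}\,\nu(|F|^2\le u)\le\mathbb E_\nu e^{-|F|^2}\le\nu(|F|^2\le u)+e^{-u}.$$
Hence $\Delta=o(D)$ is equivalent to (3.2). ∎

## Appendix B. Proof of Theorem 2

Write $W=s\theta$ with $s^2=h/d$, and let $D=dK$. Up to a constant,
$$
U(\theta)=\tfrac12|\theta|^2+\tfrac{\alpha n}2f(s\theta),\qquad f(W)=\log\det(I+WW^T)+\operatorname{tr}\big[S(I+WW^T)^{-1}\big].
$$

**Regularity.** Put
$$
\widetilde W=\begin{pmatrix}0&W\\-W^T&0\end{pmatrix},\qquad
\widetilde S=\begin{pmatrix}S&0\\0&0\end{pmatrix},\qquad P=(I+\widetilde W)^{-1}.
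$$
Then $\|P\|\le1$ and $f=\log\det(I+\widetilde W)+\operatorname{tr}(\widetilde SP)$.

The $k$th derivative of $f$ is a sum of boundedly many forms $\pm\operatorname{tr}(P_1\widetilde H_1\cdots P_k\widetilde H_k)$. Here the directions $H_j$ appear in some order, and each $P_j$ is $P$ or $P\widetilde SP$. Such a form has tensor norm at most $C_k\prod_j|P_j|\le C_kd^{k/2}$. Consequently,
$$
\|\nabla U(\theta)-\theta\|\le C\sqrt d,\qquad\|\nabla^2U\|\le C,\qquad|\nabla^kU|^2\le C_kd^2\quad(k\ge3). \tag{B.1}
$$
In the first bound, the gradient is viewed as a $d\times K$ matrix.

Apply variation of constants to the stationary diffusion $d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt2\,d\mathsf B_t$. It shows that a draw from $\nu$ can be written as
$$
\sqrt2\int_{-\infty}^0e^t\,d\mathsf B_t-\int_{-\infty}^0e^t\big(\nabla U(\theta_t)-\theta_t\big)\,dt.
$$
This is a standard Gaussian matrix plus a matrix of operator norm at most $C\sqrt d$. Hence (3.1) holds with $\theta_0=0$ and constants $L,R$. Moreover, $\mathbb E_\nu\|\theta\|\le C\sqrt d$.

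**Upper bound.** It suffices to treat independent columns. Put $\beta=\alpha ns^2$ and $N=(I+A)^{-1}$. Differentiation gives
$$\nabla U=\theta+\beta(\theta N-S\theta N+\theta NBN).$$
Define
$$V=s^2(\theta^T\nabla U-dI)=A-hI+\beta(AN-NBN).$$
Eliminating $NBN$ yields
$$
\nabla U=\theta\big[(1+\beta-h)I+A-V\big]-\beta S\theta(I+A)^{-1}. \tag{B.2}
$$

For a linear vector field $v$, two integrations by parts give
$$\mathbb E_\nu\big(\langle v,\nabla U\rangle-\operatorname{div}v\big)^2=\mathbb E_\nu\big[\langle v,\nabla^2U\,v\rangle+\operatorname{tr}((\nabla v)^2)\big].$$
Choose $v$ with $k$th column $\theta_j$ and all other columns zero. Then $\mathbb E_\nu V_{jk}^2\le s^4(L\,\mathbb E_\nu|\theta_j|^2+d)$, and so $\mathbb E_\nu|V|^2\le CK^2/d$. Therefore the event
$$\{\|\theta\|^2\le Cd,\ |V|^2\le CK^2/d\}$$
has posterior probability at least $1/2$. On it, $|\theta V|^2\le CK^2$ and $0\preceq A\preceq CI$.

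Cover this set of matrices $A$ by at most $(C/\eta)^{K^2}$ operator-norm balls of radius $\eta=\sqrt{K/d}$, with centers in the set. One ball, with center $A_0$, carries mass at least $\frac12(\eta/C)^{K^2}$ within the event. Both the posterior and the event are invariant under right rotations of $\theta$, so we may take $A_0$ diagonal.

Replace $A$ by $A_0$ and $V$ by $0$ in (B.2). The result is the gradient of a sum $Q$ of quadratic forms in the individual columns. Its Hessian is bounded by a constant, so $Q\in\mathcal Q$ after enlarging $L$. On the chosen set,
$$|\nabla U-\nabla Q|^2\le C(\eta^2dK+K^2)\le CK^2.$$
Thus $\Delta\le CK^2\log(ed/K)$, and Theorem 1 gives the upper bound.

**Lower bound.** It suffices to treat the full Gaussian family. Suppose that $g\to0$ along a sequence with $K\ge\varepsilon d$. By (A.1), the optimal $\rho$ has $\mathbb E_\rho|F|^2=o(d^2)$. Its covariance is at least $I/L$, so a draw from $\rho$ is $\theta'+\xi/\sqrt L$, with $\xi$ standard Gaussian and independent of $\theta'$.

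Given $\theta'$, expand $F$ in Hermite polynomials of $\xi$. Taking $m$ derivatives in $\xi$ multiplies the squared $L^2$ norm of the degree-$j$ part by $j(j-1)\cdots(j-m+1)$. Splitting the expansion at degree $T\ge2m$ gives
$$
\mathbb E_\rho|\nabla^mF|^2\le C_m\big(T^m\,\mathbb E_\rho|F|^2+T^{-1}\,\mathbb E_\rho|\nabla^{m+1}F|^2\big).
$$
Use (B.1) with $m=3,5$, and let $T\to\infty$ slowly. We obtain $\mathbb E_\rho(|\nabla^4U|^2+|\nabla^6U|^2)=o(d^2)$. Also $\mathbb E_\rho|W|^2\le CK$ by (DV). By Markov's inequality, there is a point at which
$$
|W|^2\le CK,\qquad|\nabla^4U|^2+|\nabla^6U|^2=o(d^2). \tag{B.3}
$$

We show that no such point exists. Rotate rows and columns so that $W$ is diagonal, with entries $w_1,\dots,w_K$. This preserves tensor norms and conjugates $S$. At least half of the $w_j$ are bounded by a constant. Split their indices into disjoint sets $I_r$ and $I_c$, each of size at least $\lfloor K/4\rfloor$. Regard the first as row indices and the second as column indices.

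The matrix $P$ couples row $j$ only to column $j$. Its principal submatrix on $I_r\cup I_c$ is therefore diagonal, with entries $P_{uu}=(1+w_u^2)^{-1}\ge c$. Put $x_u=(P\widetilde SP)_{uu}/P_{uu}$.

The term of degree $2k$ in the Taylor expansion of $f(W+H)$ is
$$-\frac1{2k}\operatorname{tr}\big[(P\widetilde H)^{2k}\big]+\operatorname{tr}\big[P\widetilde SP\,\widetilde H(P\widetilde H)^{2k-1}\big].$$
Take a simple cycle $\mathcal C$ of length $2k$ alternating between $I_r$ and $I_c$. Every walk that uses each edge of $\mathcal C$ exactly once is closed, and there are two such walks from each vertex. The mixed derivative of $f$ in the $2k$ edge variables is thus
$$
\pm2\prod_{u\in\mathcal C}P_{uu}\,\Big(1-\sum_{u\in\mathcal C}x_u\Big).
$$

The average of the last factor over all such cycles is $1-k\bar x$, where $\bar x$ is the mean of $x_u$ over $I_r$ plus its mean over $I_c$. Since $3(1-2\bar x)-2(1-3\bar x)=1$, we have $|1-k\bar x|\ge1/5$ for $k=2$ or $k=3$. There are at least $cK^{2k}$ cycles. For that value of $k$, Jensen's inequality gives
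$$|\nabla^{2k}U|^2\ge c\,n^2s^{4k}K^{2k}\ge c\,\varepsilon^6d^2.$$
This contradicts (B.3). ∎

## Appendix C. Two spectral lemmas

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$. Put $\gamma_n=d/n$, $\lambda_+=(1+\sqrt\gamma)^2$ and $z_\gamma(k)=(1+k)(1+\gamma/k)$. The function $z_\gamma$ decreases from $\infty$ to $\lambda_+$ on $(0,\sqrt\gamma)$. On this interval, the Marchenko–Pastur law satisfies
$$
\begin{aligned}
\int\frac{d\mathrm{MP}_\gamma(\lambda)}{z_\gamma(k)-\lambda}&=\frac k{\gamma(1+k)},\\
\int\log(z_\gamma(k)-\lambda)\,d\mathrm{MP}_\gamma(\lambda)&=\log\frac{\gamma(1+k)}k+\frac{k-\log(1+k)}\gamma.
\end{aligned}\tag{C.1}
$$
The first identity is its Stieltjes transform, and the second follows by integration. Define $\Lambda(k)$ by
$$
\frac12\log\det(z_{\gamma_n}(k)I-S)=\frac d2\log\frac{\gamma_n(1+k)}k+\frac n2\big(k-\log(1+k)\big)-\Lambda(k). \tag{C.2}
$$

The next lemma is the usual determinant argument for spiked matrices (Benaych-Georges and Nadakuditi, 2011), applied at sublinear rank. The statistic $\Lambda$ is the one used by Onatski et al. (2013).

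**Lemma 5.** *Suppose that $W_0$ has $K_0=o(d)$ columns and that $\|W_0^TW_0-hI\|\to0$ in probability.*

*(a) We have $\lambda_{K_0+1}\le\lambda_++o_P(1)$. If $\omega>1$, then $\lambda_1$ and $\lambda_{K_0}$ tend in probability to $z_\gamma(h)>\lambda_+$. If $\omega<1$, then $\lambda_1\le\lambda_++o_P(1)$.*

*(b) If $\omega<1$ and $K_0\to\infty$, then $\Lambda(k)/K_0\to-\frac12\log(1-hk/\gamma)$ in probability, in $C^2(\mathcal I)$, for each compact interval $\mathcal I\subset(0,\sqrt\gamma)$.*

*Proof.* Let $H$ be the diagonal matrix of eigenvalues of $W_0^TW_0$. The nonzero spectrum of $S$ has the law of that of
$$S_H=n^{-1}\big(Y_1^T(I+H)Y_1+Y_2^TY_2\big), \tag{C.3}$$
where $Y_1$ and $Y_2$ are independent standard Gaussian matrices of sizes $K_0\times n$ and $(d-K_0)\times n$. We have $\|Y_2^TY_2/n\|\to\lambda_+$, so interlacing gives the first claim.

For $\operatorname{Re}x>\lambda_+$, set $\Gamma(x)=n^{-1}Y_1(xI-Y_2^TY_2/n)^{-1}Y_1^T$. Then
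$$\det(xI-S_H)=\det(xI-Y_2^TY_2/n)\,\det\big(I-(I+H)\Gamma(x)\big).$$
Given $Y_2$, the Hanson–Wright inequality and a net of the unit sphere (Vershynin, 2018) show that $\Gamma(x)$ is within $O_P(\sqrt{K_0/n})$ of its mean in operator norm. By the Marchenko–Pastur theorem and equicontinuity, $\|\Gamma(x)-m(x)I\|\to0$ locally uniformly in probability. Here $m(z_\gamma(k))=k/(k+\gamma)$, by (C.1).

For real $x>\|Y_2^TY_2/n\|$, the number of eigenvalues of $S_H$ above $x$ equals the number of eigenvalues of $(I+H)\Gamma(x)$ above $1$. Now $(1+h)k/(k+\gamma)>1$ exactly when $hk>\gamma$, and $z_\gamma(\gamma/h)=z_\gamma(h)$. This proves (a).

For (b), divide the determinant identity by the same identity with $H=0$. The logarithm of the ratio is
$$K_0\log\frac{1-(1+h)m}{1-m}+o_P(K_0)=K_0\log(1-hk/\gamma)+o_P(K_0),$$
uniformly on a complex neighborhood of $\mathcal I$. When $H=0$, linear spectral statistics centered by $d\int\cdot\,d\mathrm{MP}_{\gamma_n}$ are $O_P(1)$, uniformly over bounded families of functions analytic on a fixed neighborhood of $[0,\lambda_+]$. This is Lemma 1.1 of Bai and Silverstein (2004) combined with Cauchy's formula. The convergence of $\Lambda/K_0$ follows, and Cauchy's estimates give that of its derivatives. ∎

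Let $m_K$ be the law of the $d\times n$ data matrix $X$ when $W\sim\Pi_K$.

**Lemma 6.** *There is $C$ such that the following holds for large $n$. Let $K\le d$, $\eta\in(0,1)$, $r>0$ and $m_K(\mathcal A)\ge3/4$. With $m_K$-probability at least $1-e^{-\eta^2nr/6}$, one can write $X=X'+X''+X'''$, where*
$$X'\in\mathcal A,\qquad\|X'\|\le C\sqrt n,\qquad\operatorname{rank}X''<r,\qquad\|X'''\|\le C\eta\sqrt n.$$

*Proof.* Write $X=\sqrt{h/d}\,G_1G_2+G_3$ with independent standard Gaussian matrices. The triples for which $X\in\mathcal A$ and all $\|G_i\|\le C\sqrt n$ have probability more than $1/2$. By Gaussian isoperimetry, with the stated probability $(G_1,G_2,G_3)$ lies within Euclidean distance $\eta\sqrt{nr/3}$ of such a triple. Each of the three differences is then a matrix of rank less than $r/3$ plus a matrix of norm at most $\eta\sqrt n$. Expanding the product gives the decomposition. ∎

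## Appendix D. Proof of Proposition 4

Fix a compact interval $\mathcal I\subset(0,\sqrt\gamma)$ with $h$ in its interior. We work on events of probability tending to one on which Lemma 5 holds with deterministic error terms, and on which $\|S\|\le M$ for a constant $M\ge1+h$. In this appendix $\gamma$ stands for $d/n$, and we write $z(k)=z_\gamma(k)$ and $z=z(h)$. All estimates are uniform in $K\le K_+$.

Define the column laws
$$p_{k,a}=\mathcal N\Big(0,\frac{1+a}n\,(z(k)I-S)^{-1}\Big).$$
Let $\rho_*=p_{h,h}^{\otimes K}$, and let $\Sigma_*$ be the covariance of $p_{h,h}$. Then $\|\Sigma_*\|\le C/n$. Lemma 5, (C.1) and its derivative give
$$
\begin{gathered}
\Lambda(h)=\kappa_1K_0+o(K_0),\qquad \sup_{\mathcal I}|\Lambda'|\le CK_0,\\
\operatorname{tr}\Sigma_*=h+O(K_0/n),\qquad n\operatorname{tr}\Sigma_*^2\to\frac\omega{1-\omega}.
\end{gathered}\tag{D.1}
$$
Put $b_*=h(1+h)$. Since $S\Sigma_*=z\Sigma_*-(1+h)I/n$, we also have
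$$
\operatorname{tr}(S\Sigma_*)=b_*+O(K_0/n),\qquad n\operatorname{tr}(S\Sigma_*^2)\to(1+h)^2\frac\omega{1-\omega}. \tag{D.2}
$$

For a law $\rho$, put $\mathcal H(\rho)=\mathrm{KL}(\rho,\rho_*)$, $\bar A=\mathbb E_\rho A$ and $\bar B=\mathbb E_\rho B$. Split the variational objective as $\mathcal E=\bar{\mathcal E}+\mathcal R$, where
$$
\bar{\mathcal E}(\rho)=\frac n2\Phi(\bar A,\bar B)-\mathrm{KL}(\rho,\Pi_K),\qquad
\mathcal R(\rho)=\frac n2\big[\mathbb E_\rho\Phi(A,B)-\Phi(\bar A,\bar B)\big].
$$

**Step 1: a global stability bound.** We show that, for some $c_0>0$ and every $\rho$ with $\mathcal H(\rho)<\infty$,
$$
\bar{\mathcal E}(\rho)\le K\Lambda(h)+CKK_0^2/n-c_0\mathcal H(\rho). \tag{D.3}
$$
Both sides are invariant under right rotations of $W$, so assume that $\bar A$ is diagonal. Let $\rho_j$ be the law of the $j$th column, and put $a_j=\bar A_{jj}$ and $b_j=\bar B_{jj}$. Then $\Phi(\bar A,\bar B)=\sum_j\Phi(a_j,b_j)$. Set $\chi(a)=(a-h)^2/(1+a)$.

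Consider one column and drop the index from $a_j,b_j$. Computing $\mathbb E_{\rho_j}\log(p_{k,a}/\Pi_1)$ with (C.2) gives, for $k\in\mathcal I$,
$$
\frac n2\Phi(a,b)-\mathrm{KL}(\rho_j,\Pi_1)=\Lambda(k)+\frac n2G(a,k)-\mathrm{KL}(\rho_j,p_{k,a}),
$$
where
$$
G(a,k)=(\gamma-1)\log\frac{1+a}{1+k}+\gamma\log\frac kh+\frac{z(k)a}{1+a}-\frac{\gamma a}h-k.
$$
On the diagonal, $G(a,a)=-\gamma\big(a/h-1-\log(a/h)\big)$. Moreover,
$$\partial_aG=\frac{\gamma-1}{1+a}+\frac{z(k)}{(1+a)^2}-\frac\gamma h$$
is at most $\gamma/k-\gamma/h$ for $a\ge k$, and at least this value for $a\le k$.

Choose $k$ to be the point of $\mathcal I$ nearest to $a$. The preceding facts give $G(a,k)\le-c\chi(a)$. Also $|\Lambda(k)-\Lambda(h)|\le CK_0\sqrt{\chi(a)}$. Divergence from a product law is at least the sum of the marginal divergences. Summing over columns and using Young's inequality therefore yields
$$
\bar{\mathcal E}(\rho)\le K\Lambda(h)+CKK_0^2/n-cn\sum_j\chi(a_j). \tag{D.4}
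$$

Next use $\rho_*$ as the reference law. The same computation gives the identity
$$
\bar{\mathcal E}(\rho)=K\Lambda(h)-\mathcal H(\rho)+\frac n2\sum_j\Big[\psi(a_j)-\frac{t_j(b_j-b_*)}{1+h}\Big], \tag{D.5}
$$
where
$$t_j=\frac{a_j-h}{1+a_j},\qquad\psi(a)=a-h-\log\frac{1+a}{1+h}-h\,\frac{a-h}{1+a}.$$
Since $\psi(h)=\psi'(h)=0$ and $\psi$ grows linearly, $|\psi|\le C\chi$.

For a small constant $u_0$ and $|u|\le u_0$, apply (DV) to $un(w^TSw-\operatorname{tr}S\Sigma_*)$ under $p_{h,h}$. This gives
$$un\big(b_j-\operatorname{tr}S\Sigma_*\big)\le\mathrm{KL}(\rho_j,p_{h,h})+Cnu^2.$$
If $|t_j|\le u_0$, take $u=-t_j/(1+h)$. With (D.2) and $t_j^2\le\chi(a_j)$, we get
$$-\frac n2\,\frac{t_j(b_j-b_*)}{1+h}\le\frac12\mathrm{KL}(\rho_j,p_{h,h})+Cn\chi(a_j)+CK_0^2/n.$$
If $|t_j|>u_0$, the same inequality holds directly, because $|t_j|\le C$, $0\le b_j\le Ma_j$ and $\chi(a_j)\ge u_0^2(1+a_j)$. Hence
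$$
\bar{\mathcal E}(\rho)\le K\Lambda(h)+CKK_0^2/n-\tfrac12\mathcal H(\rho)+Cn\sum_j\chi(a_j).
$$
A convex combination of this bound and (D.4) proves (D.3).

**Step 2: the fluctuation term.** Fix $\tau$, and let $\rho$ be Gaussian with covariance at most $(\tau/n)I$. We prove that
$$
|\mathcal R(\rho)|\le C_\tau\big(K^2+K\mathcal H(\rho)/n\big), \tag{D.6}
$$
and that, for each fixed $M'$,
$$
\mathcal R(\rho)=-\kappa_2K(K+1)+o(K^2)\quad\text{uniformly over }\mathcal H(\rho)\le M'K^2. \tag{D.7}
$$

On the convex cone $\{0\preceq B\preceq MA\}$, the matrices $N=(I+A)^{-1}$ and $NBN$ are bounded in operator norm. For an increment $x=(u,v)$,
$$
\nabla^2\Phi[x,x]=\operatorname{tr}(NuNu)-2\operatorname{tr}(NuNv)+2\operatorname{tr}(NBNuNu).
$$
Differentiating again gives traces of three increments separated by factors $N$ or $NBN$. Thus, on the cone,
$$
|\nabla^2\Phi[x,y]|\le C|x||y|,\qquad|\nabla^3\Phi[y,x,x]|\le C\|y\|_1\|x\|^2. \tag{D.8}
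$$

Let $\zeta=(A-\bar A,B-\bar B)$. The Gaussian Poincaré inequality, applied entrywise, gives $\mathbb E|\zeta|^2\le C_\tau K\operatorname{tr}\bar A/n$. By (DV), $\operatorname{tr}\bar A\le C(K+\mathcal H(\rho)/n)$. Taylor's formula reads
$$
\mathcal R(\rho)=\frac n2\int_0^1(1-t)\,\mathbb E\,\nabla^2\Phi\big((\bar A,\bar B)+t\zeta\big)[\zeta,\zeta]\,dt, \tag{D.9}
$$
and (D.6) follows.

Now suppose that $\mathcal H(\rho)\le M'K^2$. Constants may depend on $\tau$ and $M'$. The transport inequality for $\rho_*$ gives $\mathcal W^2(\rho,\rho_*)\le CK^2/n$. The optimal coupling of two Gaussians is affine. So, for a standard Gaussian $\xi$, we can write
$$W_*=T_*\xi\sim\rho_*,\qquad W=W_*+E\sim\rho,\qquad E=e+T\xi,$$
with
$$\mathbb E|E|^2=|e|^2+|T|^2\le CK^2/n,\qquad\|T\|+\|T_*\|\le C/\sqrt n.$$

Let $A_*,B_*,\zeta_*$ be the statistics of $W_*$. We have $A-A_*=E^TW+W_*^TE$. Let $T_j$ be the block of $T$ that produces column $j$. The gradient in $\xi$ of $(E^TW)_{jk}$ is
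$$T_j^TW_{*,k}+T_j^TE_k+(T+T_*)_k^TE_j.$$
The sum over $j,k$ of its mean square is at most $CK(|T|^2+\mathbb E|E|^2)/n$. The same estimate applies to $W_*^TE$, and to both terms with $S$ inserted. By Poincaré,
$$\mathbb E|\zeta-\zeta_*|^2\le CK^3/n^2=o(K^2/n). \tag{D.10}$$

The Hanson–Wright inequality and a net give $\mathbb E\|\zeta_*\|^4\le CK^2/n^2$. Moreover,
$$\|(A,B)-(hI,b_*I)\|_1\le C\big(|E|^2+|E||W_*|+K\|\zeta_*\|+KK_0/n\big).$$
The right side is $o(K)$ in $L^2$, by equivalence of Gaussian moments. By Jensen's inequality, $\|(\bar A,\bar B)-(hI,b_*I)\|_1=o(K)$ as well.

In (D.9), first replace the two directions $\zeta$ by $\zeta_*$, using (D.10). Then replace the base point by $(hI,b_*I)$, using the second bound in (D.8) and Cauchy–Schwarz. Each replacement costs $o(K^2)$. At the new base point,
$$\nabla^2\Phi[(u,v),(u,v)]=\frac{(1+2h)\operatorname{tr}u^2-2\operatorname{tr}(uv)}{(1+h)^2}.$$
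For $(u,v)=\zeta_*$, Gaussian moments give
$$\mathbb E\operatorname{tr}u^2=K(K+1)\operatorname{tr}\Sigma_*^2,\qquad\mathbb E\operatorname{tr}(uv)=K(K+1)\operatorname{tr}(S\Sigma_*^2).$$
By (D.1) and (D.2),
$$
\mathcal R(\rho)=\frac{K(K+1)}4\,\frac\omega{1-\omega}\,\frac{1+2h-2(1+h)^2}{(1+h)^2}+o(K^2),
$$
which is (D.7).

**Step 3: the lower bound.** The law $\rho_*$ has independent columns. By (D.5), (D.1) and (D.2), $\bar{\mathcal E}(\rho_*)=K\Lambda(h)+O(KK_0^2/n)$. Both $KK_0^2/n$ and $K$ are $o(KK_0)$. Hence (D.7) gives
$$\mathcal E(\rho_*)=\kappa_1KK_0-\kappa_2K^2+o(KK_0+K^2).$$

**Step 4: the upper bound over all Gaussians.** Let $\rho$ be a nondegenerate Gaussian whose covariance has eigenvalues $\sigma_i/n$. Truncate these eigenvalues at $\tau/n$. Then $\rho$ is a mixture of Gaussians $\rho'$ with the truncated covariance and a random mean. For $P=\Pi_K$ or $P=\rho_*$,
$$
\mathbb E\,\mathrm{KL}(\rho',P)=\mathrm{KL}(\rho,P)+\iota,\qquad\iota=\frac12\sum_{\sigma_i>\tau}\log\frac{\sigma_i}\tau.
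$$

Apply (DV) to $cn$ times the squared norm of the projection of $W$ onto the eigenvectors with $\sigma_i>\tau$. For a small $c$ independent of $\tau$, this gives $\mathcal H(\rho)\ge\sum_{\sigma_i>\tau}(c\sigma_i-1)$. We can therefore fix $\tau$ so large that
$$\iota\le\tfrac12c_0\mathcal H(\rho)\le\tfrac12c_0\,\mathbb E\mathcal H(\rho').$$
Since $\mathcal E(\rho)=\mathbb E\,\mathcal E(\rho')+\iota$, inequality (D.3) yields
$$
\mathcal E(\rho)\le K\Lambda(h)+CKK_0^2/n+\sup_{\rho'}\big\{\mathcal R(\rho')-\tfrac12c_0\mathcal H(\rho')\big\}.
$$

Choose $M'$ large, and recall that $K_+/n\to0$. If $\mathcal H(\rho')>M'K^2$, then (D.6) bounds the expression in braces by $-\kappa_2K^2$. Otherwise, (D.7) bounds it by $-\kappa_2K^2+o(K^2)$. This matches Step 3. ∎

## Appendix E. Proof of Theorem 3

For $\alpha=1$, $Z_K$ is the density of $m_K$ with respect to pure noise. We use the classical change of measure of Bayesian and description-length consistency proofs (for example Barron and Cover, 1991). For every event $\mathcal B$ and every $t$,
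$$
m_{K_0}\big(\mathcal B\cap\{Z_{K_0}\le e^tZ_K\}\big)\le e^t\,m_K(\mathcal B). \tag{E.1}
$$

**Part 1.** Under $m_K$, the statistic $\operatorname{tr}S$ has mean $d+hK$ and variance
$$\frac2n\,\mathbb E\operatorname{tr}\big[(I+WW^T)^2\big]+\frac{2h^2K}d\le C.$$
For $u\ge1$, let $\mathcal B=\{|\operatorname{tr}S-d-hK_0|\le hu/2\}$. Chebyshev's inequality and (E.1) give
$$\mathbb P(|\tilde K-K_0|\ge u)\le\frac C{u^2}+\sum_{|K-K_0|\ge u}\frac C{(K-K_0)^2}\le\frac Cu.$$

**Near-maximizers.** Fix a deterministic sequence $0\le e_n=o(nK_0)$, and define
$$\mathcal K=\{K:\mathrm{ELBO}(K)\ge\mathrm{ELBO}(K_0)-e_n\}.$$
On $\{\|S\|\le M\}$, Theorem 2 gives $\mathrm{Gap}(K_0)=o(nK_0)$. There, $K\in\mathcal K$ implies $Z_{K_0}\le e^{o(nK_0)}Z_K$. For every $\mathcal B\subset\{\|S\|\le M\}$, it follows that
$$
\mathbb P(\mathcal B,\ K\in\mathcal K)\le e^{o(nK_0)}\,m_K(\mathcal B), \tag{E.2}
$$
uniformly in $K$. We take $M$ large enough that $\mathbb P(\|S\|\le M)\to1$.

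**Part 2.** Fix $\varepsilon\in(0,1)$ and $\lambda_+<x<y<x'<z_\gamma(h)$. Let $\mathcal B$ be the event that $\|S\|\le M$ and exactly $K_0$ eigenvalues exceed $y$. By Lemma 5, $\mathbb P(\mathcal B)\to1$.

Let $K\le(1-\varepsilon)K_0$. The event $\mathcal A=\{\lambda_{K+1}\le x\}$ has $m_K$-probability tending to one uniformly in $K$, since $X$ is a rank-$K$ perturbation of pure noise. Apply Lemma 6 with $r=\varepsilon K_0$ and a small fixed $\eta$. By Weyl's inequalities, fewer than $K+r\le K_0$ eigenvalues exceed $y$, except with probability $e^{-c\varepsilon nK_0}$.

Let $K\ge K_1=\lceil(1+\varepsilon)K_0\rceil$, and take $\mathcal A=\{\lambda_{K_1}\ge x'\}$. The nonzero eigenvalues of $S$ are those of $Y^T(I+WW^T)Y/n$ with $Y$ standard Gaussian, so they increase when columns are added to $W$. Hence $m_K(\mathcal A)\ge m_{K_1}(\mathcal A)\to1$, by Lemma 5. Lemma 6 now shows that more than $K_1-r\ge K_0$ eigenvalues exceed $y$, except with probability $e^{-c\varepsilon nK_0}$.

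In both cases $m_K(\mathcal B)\le e^{-c\varepsilon nK_0}$. Sum (E.2) over at most $d$ ranks. With probability tending to one, every $K\in\mathcal K$ satisfies $|K/K_0-1|<\varepsilon$.

**Part 3.** We first exclude ranks of order $d$. Fix $\varepsilon>0$, and let
$$\mathcal B=\{\|S\|\le M,\ \operatorname{tr}S\le d+h\varepsilon d/4\}.$$
Then $\mathbb P(\mathcal B)\to1$. For $K\ge\varepsilon d$, the event $\mathcal A=\{\operatorname{tr}S\ge d+h\varepsilon d/2\}$ has $m_K$-probability tending to one uniformly, by Chebyshev's inequality.

Apply Lemma 6 with $r=\eta d$. On the event it provides, Weyl's inequalities and $\|X'\|\le C\sqrt n$ give
$$|X|^2/n\ge|X'|^2/n-C\eta d.$$
For small $\eta$, it follows that $m_K(\mathcal B)\le e^{-c_\varepsilon d^2}$. Since $nK_0=o(d^2)$, (E.2) shows that $\max\mathcal K=o_P(d)$.

Choose a deterministic $K_+=o(d)$ with $K_+\ge K_0$ and $\mathbb P(\max\mathcal K\le K_+)\to1$. Write $x=K/K_0$. By Proposition 4,
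$$\mathrm{ELBO}(K)/K_0^2=\kappa_1x-\kappa_2x^2+o_P(1)\,(x+x^2),$$
uniformly over $K\le K_+$. The grid of values of $x$ has mesh $1/K_0\to0$. Therefore $\hat K/K_0\to\kappa_1/(2\kappa_2)$. This limit is below one because $(1-\omega)\log\frac1{1-\omega}<\omega$.

**Penalties and deterministic loadings.** A penalty between $0$ and $CK$ is absorbed by $e_n$ and by the remainder in Proposition 4.

For deterministic $W_0$, use the same $Y_1,Y_2$ in (C.3) to couple the spectrum $(\lambda_i')$ of its data with the spectrum $(\lambda_i)$ under $m_{K_0}$. Let $H'$ and $H$ be the corresponding spike matrices. Lidskii's inequality gives
$$\sum_i|\lambda_i-\lambda_i'|\le\|H-H'\|\,|Y_1|^2/n=o_P(K_0).$$

The prior and both variational families are invariant under left rotations, so the ELBO depends on $S$ only through its spectrum. Since $0\preceq W(I+A)^{-1}W^T\preceq I$, the two ELBOs differ by at most $\frac n2\sum_i|\lambda_i-\lambda_i'|=o_P(nK_0)$, uniformly in $K$.

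For a suitable $e_n=o(nK_0)$, the rank selected under $W_0$ therefore belongs to $\mathcal K$ with probability tending to one. This proves part 2 and the exclusion of large ranks in part 3. Proposition 4 applies directly to deterministic $W_0$ and completes part 3. ∎
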